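\documentclass{article}
\usepackage[american]{babel}
\usepackage{natbib,mathtools,amssymb,amsthm,booktabs}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Dtr}{D_{\mathrm{tr}}}
\newcommand{\Dcal}{D_{\mathrm{cal}}}
\newcommand{\ourmethod}{\texttt{VETO}}
\newcommand{\credo}{\texttt{CREDO}}

\title{VETO: The Exact Price of Keeping Bayesian Coverage\\ under Distribution-Free Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian and credal prediction intervals have coverage conditional on the data, provided that the model is right. Conformal intervals need no model, but cover only on average. We determine how closely one prediction set can deliver both guarantees. For every prior on conditional densities, a distribution-free set whose posterior coverage is within $o(1/n)$ of the nominal level is asymptotically no shorter than a random choice between the empty set and the whole support. Thus no choice of prior and score makes informative conformal prediction exactly Bayesian in large samples. In regular models the obstruction is larger. A set that converges to the oracle interval has a mean posterior coverage error of asymptotically at least $\sigma/\sqrt{2\pi n}$ if it is valid under exchangeability, and at least $\sigma/(e\sqrt{n\log n})$ if it is valid for i.i.d.\ data, with $\sigma$ explicit. In Gaussian regression, under any prior that can be learned polynomially faster than $n^{-1/3}$, we attain both constants and find the least width needed to hold the two guarantees together. The i.i.d.\ optimum is reached by \ourmethod{}, a non-conformal rule that keeps the envelope unless a binomial test rejects it. Its excess width is smaller, by an unbounded factor, than that of every conformal method that keeps the Bayesian guarantee.
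\end{abstract}

\section{Introduction}

A prediction interval for a future response $Y_{n+1}$ can be asked to be right in two senses. It can have the stated probability given everything observed so far, according to a statistical model. It can also have the stated frequency of success, whatever the distribution of the data. Many recent methods for uncertainty quantification try to offer both.

On the modeling side, Bayesian and credal methods control coverage at each covariate value and for each dataset. This conditional guarantee is what forces their intervals to grow where epistemic uncertainty is high. On the calibration side, conformal prediction controls marginal coverage for all exchangeable data \citep{Vovk2005}.

The \credo{} method of \citet{Cabezas2026} joins the two. It builds a credal envelope from a posterior distribution and then moves its endpoints by a conformal correction. Its guarantees, however, concern different sets. The conditional ones (their Theorems 3.1 and 3.2) hold for the envelope. The distribution-free one (their Theorem 3.3) holds for the corrected interval, which may be smaller than the envelope. Their Theorem 3.4 reconciles the two in the limit, without a rate. One could hope that a better score or a better prior would give a single set with both properties exactly, as invariant priors do within a group model.

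This paper shows that the hope fails for every prior on conditional densities, and computes the cost of the best compromise. Table~\ref{tab:summary} gives the picture for regression. Either guarantee is cheap on its own. Holding both requires a calibration slack of larger order than the epistemic widening that the Bayesian guarantee needs. Moreover, for i.i.d.\ data the cheapest way to supply that slack is not conformal.

\begin{table}[h]
\centering
\caption{\textbf{Least expected width in excess of the oracle width $2z$.} The model is regression with standard Gaussian noise and any prior satisfying Assumption~\ref{ass:reg}. Here $z=\Phi^{-1}(1-\alpha/2)$, $\varphi=\Phi'$ and $c_\alpha=\sqrt{\alpha(1-\alpha)}/\varphi(z)$.}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
Posterior coverage & Marginal coverage $\ge1-\alpha$ required for & Excess width\\
\midrule
at least $1-\alpha$ & no requirement & $o(n^{-2/3})$\\
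no requirement & all exchangeable data & $o(n^{-2/3})$\\
exactly $1-\alpha$ & all i.i.d.\ data & diverges\\
at least $1-\alpha$ & all exchangeable data & $\sim c_\alpha/\sqrt{2\pi n}$\\
at least $1-\alpha$ & all i.i.d.\ data & $\sim c_\alpha/(e\sqrt{n\log n})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Novelty}

\paragraph{An impossibility theorem for all priors and all methods.}
No informative distribution-free predictor matches its posterior coverage to order $o(1/n)$ (Theorem~\ref{thm:universal}). The result needs no smoothness, dimension or contraction assumption. It implies that the credal set induced by a conformal predictor cannot be a set of Bayesian predictive distributions (Corollary~\ref{cor:credal}).

\paragraph{The exact price of both guarantees.}
We prove lower bounds with explicit constants for every prior on a regular parametric model, and for nonparametric regression (Theorem~\ref{thm:lower}). In regression we attain them, both in coverage and in width (Theorem~\ref{thm:price}).

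\paragraph{An optimal calibration rule that is not conformal.}
\ourmethod{} (Validity by Envelope Testing, One-sided) applies to any envelope, never shrinks it, and has finite-sample coverage for all i.i.d.\ data (Theorem~\ref{thm:veto}). It separates i.i.d.\ validity from exchangeable validity by a factor of order $\sqrt{\log n}$ in excess width.

\subsection{Relation to Other Work}

\paragraph{Conformal Inference.}
The classical impossibility results ask for coverage given the covariate under \emph{every} distribution \citep{LeiWasserman2014,Barber2021}. We ask for conditional coverage under a single model, chosen by the analyst, and only for marginal coverage elsewhere. Under exchangeability, valid predictors are essentially conformal \citep{Vovk2005,Tibshirani2026}. \citet{Vovk2025a,Vovk2025b} studies the larger class of predictors that are valid for i.i.d.\ data. He uses binomial calculations to improve on conformal $p$-values, and shows that the possible gain is limited. \ourmethod{} shares the idea of exploiting a binomial count. Our results identify the optimum over each of the two classes and show that, in excess width, their ratio diverges.

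\paragraph{Bayesian Predictive Inference.}
Predictive probability matching compares posterior and frequentist coverage \emph{within} a parametric model. There, smooth priors match to order $1/n$ \citep{Datta2000} and right-invariant priors can match exactly \citep{Severini2002}. We treat the distribution-free version of this problem. Conformalized Bayesian prediction is studied by \citet{Wasserman2011} and \citet{FongHolmes2021}, and \citet{Hoff2023} finds the score with the least Bayes expected size. These works do not constrain posterior coverage. The closest quantitative result is due to \citet{BurnaevVovk2014}, who show that conformalizing ridge regression moves its endpoints by an asymptotically Gaussian amount of order $n^{-1/2}$. That is a statement about one procedure, whereas our lower bounds hold for all procedures.

\paragraph{Credal Sets and Imprecise Probabilities.}
\citet{Hill1968} showed that no countably additive exchangeable model gives every gap between the order statistics the predictive probability $1/(n+1)$, although finitely additive models do \citep{LaneSudderth1978}. \citet{Datta2025} develop the contrast between conformal and Bayesian predictive kernels. Theorem~\ref{thm:universal} is in the same spirit, but it needs only one coverage level, covers every valid method, and gives the sharp order of the discrepancy. The credal set induced by conformal $p$-values was introduced by \citet{CellaMartin2022} and developed by \citet{Caprio2025} and \citet{Chau2026}.

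\section{Methods}
\label{sec:method}

Let $Z_i=(X_i,Y_i)$ take values in $\mathcal X\times\mathcal Y$, where $\mathcal X$ is a standard Borel space and $\mathcal Y\subseteq\mathbb R$ is an interval. Write $D=(Z_1,\dots,Z_n)$ and $Z=(X,Y)=Z_{n+1}$. A \emph{predictor} returns a possibly randomized measurable set $C_n=C_n(D,X)\subseteq\mathcal Y$, with Lebesgue measure $|C_n|$. It need not be an interval or be symmetric in the data.

Fix $\alpha\in(0,1)$. A predictor is \emph{i.i.d.\ valid} if $\P(Y\in C_n)\ge1-\alpha$ whenever $Z_1,\dots,Z_{n+1}$ are i.i.d. It is \emph{exchangeably valid} if this holds whenever they are exchangeable. Split and full conformal predictors have the second, stronger property. By de Finetti's theorem, the first already covers infinite exchangeable sequences.

A \emph{Bayesian model} draws $\theta$ from a proper prior $\pi$ and then draws the $Z_i$ independently from
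\[
P_\theta(dx,dy)=P_X(dx)\,p_\theta(y\mid x)\,dy,
\]
where $p$ is jointly measurable. The model does not change with $n$. Unless stated otherwise, $\P$ and $\E$ refer to it. We call a predictor \emph{posterior valid} if $\P(Y\in C_n\mid D,X)\ge1-\alpha$ almost surely, and we define its \emph{mismatch} by
\[
M_n=\E\,\bigl|\P(Y\in C_n\mid D,X)-(1-\alpha)\bigr|.
\]
For a posterior valid predictor, $M_n$ is the amount by which it overcovers under the model.

\paragraph{High-level idea.}
An envelope keeps its conditional guarantees if calibration never shrinks it. Exchangeable validity then requires a repair in every sample that shows a coverage deficit. For a correct envelope this is about half of all samples. Validity for i.i.d.\ data requires a repair only on average over samples. The repair can therefore be concentrated on a rare event whose probability rises steeply as soon as the envelope undercovers.

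\paragraph{Step 1: envelope and scores.}
Split $D$ into $\Dtr$ and $\Dcal$, with $|\Dcal|=m\ge3$. Build any envelope $[\ell(x),u(x)]$ from $\Dtr$. On $\Dcal$, compute the scores $s_i=\max\{\ell(X_i)-Y_i,\,Y_i-u(X_i)\}$ of \citet{Romano2019}. Let $\hat q(\beta)$ be the $\lceil(m+1)(1-\beta)\rceil$-th smallest score, or $+\infty$ if that index exceeds $m$. Let $K=\#\{i:s_i>0\}$ be the number of misses.

\paragraph{Step 2: a binomial threshold.}
Put $\delta=\alpha/\log m$ and $T_k(p)=\P(\mathrm{Bin}(m,p)\ge k)$. Let $k_m$ be the largest $k\in\{0,\dots,m\}$ such that
\begin{equation}
\label{eq:threshold}
T_k(p)\ \ge\ \frac{p-\alpha}{p-\alpha+\delta}\qquad\text{for all }p\in(\alpha,1].
\end{equation}
The value $k=0$ always qualifies, and $k_m$ depends only on $m$ and $\alpha$.

\paragraph{Step 3: one-sided correction.}
Output $[\ell(x)-\hat\tau,\ u(x)+\hat\tau]$, where $\hat\tau$ is one of
\[
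\hat\tau_{\mathrm{ex}}=\hat q(\alpha)_+,
\qquad\qquad
\hat\tau_{\mathrm{iid}}=
\begin{cases}
0,&K<k_m,\\
\hat q(\alpha-\delta)_+,&K\ge k_m.
\end{cases}
\]
The first is the correction of \credo{} clipped at zero. The second defines \ourmethod{}.

\subsection{One implementation: regression with Gaussian noise}
\label{sec:impl}

Suppose that $Y=f(X)+\xi$, with $\xi\sim\mathcal N(0,1)$ independent of $(f,X)$, and put $z=\Phi^{-1}(1-\alpha/2)$. Fit an estimator $\tilde f$ on $|\Dtr|=\lceil n/\log n\rceil$ points and use the envelope $\tilde f(x)\pm z$. Let $r(x)$ be the $(1-\alpha)$-quantile of $|Y-\tilde f(x)|$ under the posterior predictive distribution given $X=x$ and all of $D$. Output
\begin{equation}
\label{eq:final}
C_n=\bigl\{y:\ |y-\tilde f(x)|\le\max\{r(x),\ z+\hat\tau\}\bigr\}.
\end{equation}
This interval is posterior valid and contains the output of Step 3.

\section{Theory}

We start with exact matching at a fixed sample size. Let
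\[
W_\pi=\E\,\bigl|\{y:p_\theta(y\mid X)>0\}\bigr|\in(0,\infty]
\]
be the mean length of the support. Reporting the support with probability $1-\alpha$, and the empty set otherwise, gives expected length $(1-\alpha)W_\pi$. This is infinite for any model with positive densities on $\mathbb R$.

\begin{theorem}
\label{thm:finite}
Fix $n$ and suppose that $M_n=0$.
\begin{enumerate}
\item[(i)] \textbf{A fixed distribution:} if $\pi$ is a point mass and the predictor is i.i.d.\ valid, then $\P(y\in C_n(D,x))=1-\alpha$ for $P_\theta$-almost every $(x,y)$. Hence $\E|C_n|\ge(1-\alpha)W_\pi$.
\item[(ii)] \textbf{Any prior:} if the predictor is exchangeably valid and the log posterior predictive density $\log p(Y\mid X,D)$ is integrable, with mean $-H$, then
\[
\E[\log p(Y\mid X,D)\mid Y\in C_n]=\E[\log p(Y\mid X,D)\mid Y\notin C_n].
\]
Hence $\E|C_n|\ge(1-\alpha)e^{H}$.
\end{enumerate}
\end{theorem}

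Part (i) applies to split calibration of a credal envelope. Condition on $\Dtr$ and take any conditional density from the credal set. A correction that has exact marginal coverage $1-\alpha$, and always keeps the credal guarantee at that level, must be uninformative. Part (ii) says that under exact matching the covered responses are on average no more plausible than the missed ones.

Our first main result extends the conclusion of (i) to every prior and to approximate matching.

\begin{theorem}
\label{thm:universal}
For every Bayesian model and every sequence of i.i.d.\ valid predictors,
\[
\limsup_{n\to\infty}\E|C_n|<(1-\alpha)W_\pi
\quad\Longrightarrow\quad
\liminf_{n\to\infty}\,nM_n>0 .
\]
The same holds if validity and mismatch refer to levels $\alpha_n\to\alpha$.
\end{theorem}

Section~\ref{sec:examples} shows that the order $1/n$ cannot be improved over all priors. The theorem has a direct consequence for the conformal credal set. This is the set of distributions $Q$ such that $Q(A)\le\sup_{y\in A}p^y$ for all measurable $A$, where $p^y$ is the conformal $p$-value of $y$.

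\begin{corollary}
\label{cor:credal}
Take any Bayesian model with $W_\pi=\infty$. Take a full conformal predictor, or a split one with $m\to\infty$, whose scores are almost surely distinct and whose sets at some level $\alpha$ satisfy $\limsup_n\E|C_n|<\infty$. Then, for all large $n$, the posterior predictive distribution lies outside the conformal credal set with positive probability.
\end{corollary}

Since exact matching is unavailable, we turn to sets that satisfy both guarantees as inequalities.

\begin{theorem}
\label{thm:veto}
For every envelope, both intervals of Step 3 contain the envelope. The interval with $\hat\tau_{\mathrm{ex}}$ is exchangeably valid, and \ourmethod{} is i.i.d.\ valid. If the data are i.i.d.\ and the envelope already has coverage at least $1-\alpha$ given $\Dtr$, then \ourmethod{} returns it unchanged with probability $1-O(\sqrt{\log m/m})$.
\end{theorem}

To show that these corrections are optimal, we consider two families of models. Let $I_\theta(x)$ be the central $(1-\alpha)$ interval of $p_\theta(\cdot\mid x)$, and put $g^\circ_\theta(x,y)=\I\{y\in I_\theta(x)\}-(1-\alpha)$. A sequence of predictors is \emph{consistent} if $\P(Y\in C_n\triangle I_\theta(X))\to0$.

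\begin{assumption}[Regular parametric model, any prior]
\label{ass:par}
The parameter space is an open subset of $\mathbb R^d$, and the model is differentiable in quadratic mean with a jointly measurable score $\dot l_\theta$. There are estimators $\hat\theta_n$ such that $\sqrt n(\hat\theta_n-\theta)$ is tight under each $P_\theta$ and $\E\,\TV(P_\theta,P_{\hat\theta_n})^2=O(1/n)$. The $L^2(P_\theta)$ distance $\sigma(\theta)$ from $g_\theta^\circ$ to the span of the coordinates of $\dot l_\theta$ is positive. In this case set $\sigma=\E\,\sigma(\theta)$.
\end{assumption}

\begin{assumption}[Nonparametric regression, any prior]
\label{ass:reg}
The model is that of Section~\ref{sec:impl}, with $\theta=f$. For some $\eta>0$ there are estimators $\tilde f_n$ with $\E\|f-\tilde f_n\|^6=O(n^{-2-\eta})$, where $\|\cdot\|$ is the $L^2(P_X)$ norm. In this case set $\sigma=\sqrt{\alpha(1-\alpha)}$.
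\end{assumption}

The quantity $\sigma(\theta)^2$ is the variance of \citet{Durbin1973} for an empirical frequency with estimated parameters. It measures the part of the coverage indicator that the model cannot absorb. In the next two theorems, ``valid'' may be read in either sense, with
\[
\rho_n=\frac1{\sqrt{2\pi n}}\ \text{ for exchangeable validity},
\qquad
\rho_n=\frac1{e\sqrt{n\log n}}\ \text{ for i.i.d.\ validity}.
\]

\begin{theorem}
\label{thm:lower}
Under Assumption~\ref{ass:par} or Assumption~\ref{ass:reg}, every consistent sequence of valid predictors satisfies
\[
M_n\ \ge\ (\sigma-o(1))\,\rho_n .
\]
\end{theorem}

Our last result gives the exact price. Its lower bounds do not assume consistency.

\begin{theorem}
\label{thm:price}
Suppose that Assumption~\ref{ass:reg} holds.
\begin{enumerate}
\item[(i)] \textbf{Bounded width forces the rate:} every valid sequence with $\limsup_n\E|C_n|<\infty$ has $\liminf_nM_n/\rho_n>0$.
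\item[(ii)] \textbf{One guarantee is cheap:} expected width $2z+o(n^{-2/3})$ is attained by a posterior valid predictor, and also by an exchangeably valid predictor.
\item[(iii)] \textbf{The price of both:} over all predictors that are both valid and posterior valid,
\[
\inf\ \E|C_n|\ =\ 2z+(1+o(1))\,\frac{\sqrt{\alpha(1-\alpha)}}{\varphi(z)}\,\rho_n .
\]
The interval \eqref{eq:final}, built from the estimator of Assumption~\ref{ass:reg} and with $\hat\tau_{\mathrm{ex}}$ or $\hat\tau_{\mathrm{iid}}$ respectively, has this expected width. It is consistent and has $M_n=(\sigma+o(1))\rho_n$.
\end{enumerate}
\end{theorem}

\section{Examples}
\label{sec:examples}

\paragraph{Linear and smooth regression.}
Assumption~\ref{ass:reg} holds for Bayesian ridge regression with bounded features and a nonsingular second-moment matrix. By the least squares rate $n^{-s/(2s+d)}$ \citep{vandeGeer2000}, it also holds for every prior on a H\"older ball of smoothness $s>d$ on $[0,1]^d$. At $\alpha=0.1$ the oracle width is $3.29$. Exact matching by a conformal method needs width at least $0.9\sqrt{2\pi e}\approx3.72$ at every $n$, and a width that diverges with $n$. Keeping both guarantees as inequalities costs asymptotically $1.16/\sqrt n$ for the best conformal method and $1.07/\sqrt{n\log n}$ for \ourmethod{}.

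\paragraph{Unknown noise level.}
In the Gaussian linear model with unknown variance, projecting out the score for the scale gives $\sigma^2=\alpha(1-\alpha)-2z^2\varphi(z)^2$. At $\alpha=0.1$ this lowers $\sigma$ from $0.30$ to $0.18$.

\paragraph{The order $1/n$ is attained.}
Let $\mathcal Y=[0,1]$, with no covariates, and fix $0<c<\alpha\log(1/\alpha)$. Let $\theta$ be uniform on $[0,1]$. Given $\theta$, let $Y$ be uniform on $[0,c]$ with probability $\theta$, and uniform on $(c,1]$ otherwise. Write $J$ for the number of observations in $[0,c]$ and $A=(1-\alpha)(n+1)$. The smoothed conformal predictor with score $\I\{y>c\}$ includes the two cells with probabilities $\min\{1,A/(J+1)\}$ and $(A-J)_+/(n+1-J)$. By Laplace's rule, its posterior coverage is
\[
\frac{\min\{J+1,A\}+(A-J)_+}{n+2}\in\Bigl[\frac A{n+2},\frac{A+1}{n+2}\Bigr].
\]
Hence $M_n\le1/(n+2)$. Since $J/n\to\theta$, we also have $\limsup_n\E|C_n|\le c+1-\alpha-\alpha\log(1/\alpha)<(1-\alpha)W_\pi$. So the order in Theorem~\ref{thm:universal} is sharp.

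\section{Final Remarks}

A pipeline that models first and calibrates afterwards cannot treat the two steps as independent. Exact calibration damages the conditional guarantee under every prior. If the guarantee is to be kept, the calibration slack must be positive, and in regression we have found its least possible size. Clipping the conformal correction at zero is optimal under exchangeability, while testing the envelope is optimal for i.i.d.\ data.

The results have limits. We have proved that the constants of Theorem~\ref{thm:lower} are attained only under Assumption~\ref{ass:reg}, and we do not know whether its exponent $1/3$ is needed. Optimality is measured under the model. When the envelope does undercover, \ourmethod{} remains valid but may overcover by about $\delta$, a trade-off familiar from Hodges' estimator. Finally, the gain of order $\sqrt{\log n}$ is asymptotic, and we have not studied it empirically.

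\appendix

\section{Proofs}

Put $N=n+1$. Let $h=h(D,X,Y)\in[0,1]$ be the probability, over the predictor's own randomization, that $Y\in C_n$. Define
\[
g=h-(1-\alpha),\qquad a(\theta)=\E[g\mid\theta],\qquad b(D)=\E[g\mid D],\qquad b_\theta(D)=\E[g\mid\theta,D].
\]
For an i.i.d.\ valid predictor,
\begin{equation}
\label{eq:basic}
a(\theta)\ge0,\qquad \E\,a(\theta)=\E g\le\E|b(D)|\le M_n .
\end{equation}

Let $\bar g$ be the average of $g$ over all permutations of $Z_1,\dots,Z_N$. Exchangeable validity, applied to a uniform permutation of a fixed list, gives $\bar g\ge0$. In that case every bounded $F(\theta,Z_1,\dots,Z_N)$ that is symmetric in the $Z_i$ satisfies
\begin{equation}
\label{eq:sym}
|\E[gF]|=|\E[\bar gF]|\le\|F\|_\infty\,\E g\le\|F\|_\infty M_n .
\end{equation}

Let $\bar P_D=\E[P_\theta\mid D]$ and $v_n=\E\,\TV(P_\theta,\bar P_D)^2$. For every estimator $\tilde P$ based on $D$,
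\begin{equation}
\label{eq:vn}
\E(b_\theta(D)-b(D))^2\le v_n\le4\,\E\,\TV(P_\theta,\tilde P)^2 .
\end{equation}
The first inequality uses $0\le h\le1$. The second uses the triangle inequality and $\TV(\bar P_D,\tilde P)\le\E[\TV(P_\theta,\tilde P)\mid D]$.

In every Bayesian model $v_n\to0$, by Doob's argument. Indeed, let $\mu=P_X\otimes\mathrm{Leb}$. By the law of large numbers, $p_\theta$ is almost surely a function of $Z_1,Z_2,\dots$ as an element of the separable space $L^1(\mu)$. Hence the martingale $\E[p_\theta\mid Z_1,\dots,Z_n]$ converges to it in mean.

For a jointly measurable function $\zeta_\theta$ on $\mathcal X\times\mathcal Y$ with $P_\theta\zeta_\theta=0$, write $S_k=\sum_{i\le k}\zeta_\theta(Z_i)$. The lower bounds rest on the decomposition $\zeta_\theta(Z)=S_N-S_n$. Validity controls the correlation of $g$ with the first sum, and a small mismatch controls its correlation with the second. All asymptotic arguments below also apply along subsequences.

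\subsection{Arbitrary priors}

\begin{lemma}[Coverage is flat where it is nearly minimal]
\label{lem:flat}
If the predictor is i.i.d.\ valid, $P_\theta\zeta_\theta=0$ and $|\zeta|\le B$, then $|\E[gS_N]|\le2B\sqrt{NM_n}$.
\end{lemma}

\begin{proof}
Fix $\theta$ and $|t|\le1/(B\sqrt N)$. Validity under $(1+t\zeta_\theta)P_\theta$ gives
\[
0\le a(\theta)+t\,\E[gS_N\mid\theta]+\E[gR\mid\theta],\qquad R=\prod_{i\le N}(1+t\zeta_\theta(Z_i))-1-tS_N .
\]
The terms in the expansion of the product are orthogonal. With $x=t^2P_\theta\zeta_\theta^2\le1/N$, this gives
\[
\E[R^2\mid\theta]=(1+x)^N-1-Nx\le(Nx)^2 .
\]
Therefore $|\E[gS_N\mid\theta]|\le a(\theta)/t+NB^2t$ for $0<t\le1/(B\sqrt N)$. Take $t=\sqrt{a(\theta)/N}/B$, or let $t\downarrow0$ if $a(\theta)=0$. Then average over $\theta$, using Jensen's inequality and \eqref{eq:basic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
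(i) Let $\zeta$ be bounded and centered. Lemma~\ref{lem:flat} gives $\E[gS_N]=0$. Since $\theta$ is fixed, $\E[gS_n]=\E[b(D)S_n]=0$. Hence $\E[g\zeta(Z)]=0$. Together with $\E g=0$, this gives $\E[g\mid Z]=0$. As $D$ and $Z$ are independent, this is the first claim. The second follows by integrating over the support.

(ii) Let $\mathcal L_k=\log\int\prod_{i\le k}p_\theta(Y_i\mid X_i)\,d\pi(\theta)$, which is finite almost surely. Then $\log p(Y\mid X,D)=\mathcal L_N-\mathcal L_n$. Let $\chi_R$ denote clipping to $[-R,R]$. By \eqref{eq:sym}, $\E[g\chi_R(\mathcal L_N)]=0$. Since $b(D)=0$, also $\E[g\chi_R(\mathcal L_n)]=0$. We have $|\chi_R(\mathcal L_N)-\chi_R(\mathcal L_n)|\le|\mathcal L_N-\mathcal L_n|$, so dominated convergence gives $\E[g\log p(Y\mid X,D)]=0$. Since $\E h=1-\alpha$, both conditional means in the statement equal $-H$. Finally, Jensen's inequality gives
\[
\E|C_n|\ge\E\bigl[h/p(Y\mid X,D)\bigr]\ge(1-\alpha)e^H.\qedhere
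\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
We work along a subsequence on which $nM_n\to0$, and show that $\liminf\E|C_n|\ge(1-\alpha)W_\pi$. Length is obtained by weighting coverage with $1/p$, and $1/p$ is the gradient of Burg's entropy $\int\log p\,d\mu$. We show that $g$ is asymptotically orthogonal to a regularized version of this gradient.

\textbf{Step 1: a potential.}
Fix $\lambda>0$ and disjoint sets $A_1,\dots,A_J$ with $0<\mu(A_j)<\infty$. Define
\[
\Psi(P)=\sum_{j}\mu(A_j)\log\Bigl(\lambda+\frac{P(A_j)}{\mu(A_j)}\Bigr),
\qquad
w_\theta=\sum_j\frac{\I_{A_j}}{\lambda+P_\theta(A_j)/\mu(A_j)},
\qquad
\zeta_\theta=w_\theta-P_\theta w_\theta .
\]
Then $|\zeta|\le1/\lambda$. As a function of $(P(A_j))_j\in[0,1]^J$, $\Psi$ is bounded and has a bounded Hessian. Let $P_n$ be the empirical distribution of $D$. Taylor's formula gives
\begin{equation}
\label{eq:taylor}
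S_n=n\Psi(P_n)-n\Psi(P_\theta)+R_n,\qquad |R_n|\le c\,n\sum_j\bigl(P_n(A_j)-P_\theta(A_j)\bigr)^2,
\end{equation}
where $c$ does not depend on $n$ or $\theta$. The fourth central moment of a binomial count is $O(n^2)$, so $\sup_n\E R_n^2<\infty$.

\textbf{Step 2: coverage is orthogonal to the gradient.}
We treat the three terms of \eqref{eq:taylor} in turn. By \eqref{eq:basic},
\[
|\E[g\,n\Psi(P_n)]|\le n\|\Psi\|_\infty\E|b(D)|\to0,
\qquad
|\E[g\,n\Psi(P_\theta)]|\le n\|\Psi\|_\infty\E\,a(\theta)\to0 .
\]
By \eqref{eq:vn} and $|b|\le1$,
\[
|\E[gR_n]|=|\E[b_\theta(D)R_n]|\le(\sqrt{M_n}+\sqrt{v_n})\,(\E R_n^2)^{1/2}\to0 .
\]
Thus $\E[gS_n]\to0$. Lemma~\ref{lem:flat} gives $\E[gS_N]\to0$, so $\E[g\zeta_\theta(Z)]\to0$. Moreover, $|\E[g\,P_\theta w_\theta]|\le M_n/\lambda$. We conclude that
\begin{equation}
\label{eq:orth}
\E[h\,w_\theta(Z)]\ \longrightarrow\ (1-\alpha)\,\E\,w_\theta(Z).
\end{equation}

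\textbf{Step 3: from the gradient to the length.}
Put $w_\theta^*=1/(\lambda+p_\theta)$. Since $p_\theta w^*_\theta\le1$, we have $\E|C_n|\ge\E[h\,w_\theta^*(Z)]$. By \eqref{eq:orth},
\[
\liminf\E|C_n|\ge(1-\alpha)\,\E\,w^*_\theta(Z)-2\,\E|w_\theta(Z)-w_\theta^*(Z)| .
\]
Now let $\{A_j\}$ run through the non-null cells of refining finite partitions of $\mathcal X\times(\mathcal Y\cap[-k,k])$, $k\to\infty$, that together generate the Borel sets. For each $\theta$, the histograms of $p_\theta$ converge to $p_\theta$ in $L^1(\mu)$. Hence $w_\theta\to w_\theta^*$ in $P_\theta$-probability. Both are bounded by $1/\lambda$, so the last term tends to zero. Finally,
\[
\E\,w_\theta^*(Z)=\E\int\frac{p_\theta(y\mid X)}{\lambda+p_\theta(y\mid X)}\,dy\ \uparrow\ W_\pi\qquad\text{as }\lambda\downarrow0 .
\]
No constant above depends on the level, so the proof also covers $\alpha_n\to\alpha$.
\end{proof}

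\begin{proof}[Proof of Corollary~\ref{cor:credal}]
Take $m=n$ in the full case, and put $\alpha_n=\lfloor\alpha(m+1)\rfloor/(m+1)$. The $p$-values are multiples of $1/(m+1)$, so $C_n=\{y:p^y>\alpha_n\}$. This set is valid at level $\alpha_n$. As there are no ties, its coverage under the model is exactly $1-\alpha_n$. Every $Q$ in the credal set has $Q(C_n^c)\le\alpha_n$. If the posterior predictive distribution belonged to the credal set almost surely, the mismatch at level $\alpha_n$ would therefore be zero. By Theorem~\ref{thm:universal}, this can happen for only finitely many $n$.
\end{proof}

\subsection{Sharp lower bounds}

Call $\zeta$ a \emph{check} if it is bounded and $\zeta_\theta$ has mean $0$ and variance $1$ under every $P_\theta$. Put
\[
\kappa_n(\zeta)=\bigl(v_n\,\E\,\Var(S_n\mid D)\bigr)^{1/2}.
\]
If $F$ is Lipschitz, then \eqref{eq:vn}, the identity $\E[b_\theta(D)\mid D]=b(D)$ and the Cauchy--Schwarz inequality give
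\begin{equation}
\label{eq:leak}
\bigl|\E[(b_\theta(D)-b(D))F(S_n)]\bigr|\le\mathrm{Lip}(F)\,\kappa_n(\zeta).
\end{equation}

\begin{lemma}[Mismatch bounds the correlation with a check]
\label{lem:check}
Fix a check $\zeta$.
\begin{enumerate}
\item[(a)] Let $\psi$ be the distribution function of a centered Gaussian with positive variance. For exchangeably valid predictors,
\[
\bigl|\E[g\,\zeta_\theta(Z)\,\psi'(S_n/\sqrt n)]\bigr|\le\sqrt n\,M_n+\|\psi'\|_\infty\kappa_n(\zeta)+o(1).
\]
\item[(b)] Let $\varepsilon>0$. For i.i.d.\ valid predictors,
\[
\bigl|\E[g\,\zeta_\theta(Z)]\bigr|\le e^{1+\varepsilon}\sqrt{n\log n}\;M_n+e^2\kappa_n(\zeta)+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $F(s)=\psi(s/\sqrt n)-1/2$, so that $|F|\le1/2$. By \eqref{eq:sym}, $|\E[gF(S_N)]|\le M_n/2$. By \eqref{eq:basic} and \eqref{eq:leak},
\[
|\E[gF(S_n)]|\le M_n/2+\|\psi'\|_\infty\kappa_n(\zeta)/\sqrt n .
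\]
The claim follows because $\sqrt n\,(F(S_N)-F(S_n))=\zeta_\theta(Z)\psi'(S_n/\sqrt n)+O(n^{-1/2})$ uniformly.

(b) \textbf{Step 1: tilting.}
Take $t=\pm(n\log n)^{-1/2}$, with the sign chosen so that $t\,\E[g\zeta_\theta(Z)]\le0$. Let $\Lambda_\theta(s)=\log P_\theta e^{s\zeta_\theta}$. Then $\Lambda_\theta\ge0$, and $\Lambda_\theta(s)=s^2/2+O(|s|^3)$ as $s\to0$, uniformly in $\theta$. Put $L=\exp(tS_n-n\Lambda_\theta(t))$. We have $\E L=1$ and $\E(L-1)^2=O(nt^2)=o(1)$.

Apply validity under $e^{t\zeta_\theta-\Lambda_\theta(t)}P_\theta$ and average over $\theta$. This gives
\begin{equation}
\label{eq:tilt}
0\le\E\bigl[gL\,(1+t\zeta_\theta(Z)+O(t^2))\bigr]=\E[b_\theta(D)L]-|t|\,\bigl|\E[g\zeta_\theta(Z)]\bigr|+o(|t|).
\end{equation}

\textbf{Step 2: the tail of $L$.}
Fix $r>0$ and put $q=r\log n$. Since $n|(q+1)t|^3\to0$,
\begin{equation}
\label{eq:tail}
\E[L\,\I\{L>e^r\}]\le e^{-rq}\,\E L^{q+1}\le\exp\Bigl(-rq+\frac{(q+1)^2}{2\log n}+o(1)\Bigr)=O(n^{-r^2/2}).
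\end{equation}
For $r=1+\varepsilon$ this is $o(|t|)$. Hence $\E[b(D)L]\le e^{1+\varepsilon}M_n+o(|t|)$.

\textbf{Step 3: replacing $b_\theta$ by $b$.}
Let $\tilde L=\min\{\exp(tS_n-nt^2/2),e^2\}$. The map $x\mapsto\min\{e^x,e^2\}$ is $e^2$-Lipschitz. Together with \eqref{eq:tail} for $r=2$, this gives
\[
\E|L-\tilde L|=O(n^{-2}+n|t|^3)=o(|t|).
\]
Also, $\tilde L$ is an $e^2|t|$-Lipschitz function of $S_n$. Since $|b_\theta-b|\le1$, \eqref{eq:leak} yields
\[
\E[(b_\theta(D)-b(D))L]\le e^2|t|\,\kappa_n(\zeta)+o(|t|).
\]
Insert the bounds of Steps 2 and 3 into \eqref{eq:tilt} and divide by $|t|$.
\end{proof}

\begin{lemma}[Existence of checks]
\label{lem:exist}
Under either assumption there are checks $\zeta^{(j)}$ such that, as $j\to\infty$,
\[
\limsup_n\kappa_n(\zeta^{(j)})\to0\qquad\text{and}\qquad\E[g^\circ_\theta(Z)\zeta_\theta^{(j)}(Z)]\to\sigma .
\]
Under Assumption~\ref{ass:reg}, $\kappa_n(\zeta)\to0$ for every check of the form $\zeta_f(x,y)=w(y-f(x))$, where $w$ is even and has two bounded derivatives.
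\end{lemma}

\begin{proof}
\textbf{Regression.}
Total variation between two regression laws is at most the $L^2(P_X)$ distance between their means. So \eqref{eq:vn} gives $v_n=o(n^{-2/3})$.

Split $D$ into two halves. Let $\tilde S=\sum_{i\le n}w(Y_i-\tilde f(X_i))$, where each term uses the estimator fitted on the other half. Condition on $f$ and on one half, and put $\Delta=f-\tilde f$ for the estimator fitted on it. The differences $w(\xi_i+\Delta(X_i))-w(\xi_i)$ in the other half are then i.i.d. Their second moment is $O(\|\Delta\|^2)$. Their mean is also $O(\|\Delta\|^2)$, because $\E w'(\xi)=0$. As $\tilde S$ is a function of $D$,
\[
\E\,\Var(S_n\mid D)\le\E(S_n-\tilde S)^2=O\bigl(n\,\E\|\Delta\|^2+n^2\,\E\|\Delta\|^4\bigr)=o(n^{2/3}).
\]
Hence $\kappa_n(\zeta)\to0$. To obtain $\zeta^{(j)}$, let $w$ run through standardized even smooth approximations of $(\I\{|\xi|\le z\}-1+\alpha)/\sigma$ in $L^2(\mathcal N(0,1))$.

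\textbf{Parametric models.}
Let $\theta'$ be a posterior draw, independent of $\theta$ given $D$. Then $(\theta',D)$ has the same law as $(\theta,D)$. Comparing both parameters with $\hat\theta_n$ shows that $H_n=\sqrt n(\theta'-\theta)$ is tight. Write $S_n'=\sum_{i\le n}\zeta_{\theta'}(Z_i)$, and let $\|\cdot\|_2$ be the $L^2$ norm under the law of $(\theta,Z)$. We claim that, whenever $P_\theta\zeta_\theta=0$ and $\|\zeta\|_2<\infty$,
\begin{equation}
\label{eq:expand}
(S_n-S_n')/\sqrt n=P_\theta(\zeta_\theta\dot l_\theta)^\top H_n+o_\P(1).
\end{equation}

First let $\zeta_\theta=u(\theta)(w-P_\theta w)$, with $u$ bounded and continuous and $w$ bounded. Then
\[
S_n-S'_n=(u(\theta)-u(\theta'))\sum_{i\le n}(w(Z_i)-P_{\theta'}w)+n\,u(\theta)(P_{\theta'}w-P_\theta w).
\]
The first term is $o_\P(\sqrt n)$. By differentiability in quadratic mean, $\theta\mapsto P_\theta w$ has gradient $P_\theta(w\dot l_\theta)$, and $P_\theta\dot l_\theta=0$. This proves \eqref{eq:expand} for such $\zeta$.

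Linear combinations of these functions are dense among the centered ones. Changing $\zeta$ by a centered function $\omega$ changes the left side of \eqref{eq:expand} by at most $2\|\omega\|_2$ in $L^2$. It changes the right side by at most $(P_\theta\omega_\theta^2\cdot P_\theta|\dot l_\theta|^2)^{1/2}|H_n|$. Both changes tend to zero in probability as $\|\omega\|_2\to0$, uniformly in $n$. This proves the claim.

Let $\zeta^*_\theta$ be the residual of $g_\theta^\circ$ after projection on the scores, divided by $\sigma(\theta)$. It is centered, has variance one, and satisfies $\E[g^\circ_\theta\zeta_\theta^*]=\sigma$. By \eqref{eq:expand}, $(S_n-S_n')/\sqrt n\to0$ in probability for $\zeta^*$. The variables $S_n^2/n$ are uniformly integrable, because $\zeta^*$ is an $L^2$ limit of bounded centered functions, for which $\E S_n^4=O(n^2)$. The same holds for $S_n'^2/n$. Therefore
\[
\E\,\Var(S_n\mid D)=\tfrac12\E(S_n-S_n')^2=o(n).
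\]

To define $\zeta_\theta^{(j)}$, clip $\zeta_\theta^*$ to $[-j,j]$ and standardize it under $P_\theta$. If the clipped variance is below $1/4$, use $g_\theta^\circ/\sqrt{\alpha(1-\alpha)}$ instead. These are checks, and $\|\zeta^{(j)}-\zeta^*\|_2\to0$ by dominated convergence. Since $v_n=O(1/n)$ by \eqref{eq:vn}, the triangle inequality gives $\limsup_n\kappa_n(\zeta^{(j)})=O(\|\zeta^{(j)}-\zeta^*\|_2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consistency means that $\E|g-g_\theta^\circ(Z)|\to0$. So $g$ can be replaced by $g_\theta^\circ(Z)$ on the left sides in Lemma~\ref{lem:check}. For i.i.d.\ validity, apply part (b) to $\zeta^{(j)}$ and let $n\to\infty$, then $j\to\infty$, then $\varepsilon\to0$.

For exchangeable validity, note that $Z$ and $S_n$ are independent given $\theta$. By the central limit theorem and dominated convergence,
\[
\E[g_\theta^\circ(Z)\zeta^{(j)}_\theta(Z)\psi'(S_n/\sqrt n)]\ \longrightarrow\ \E[g_\theta^\circ(Z)\zeta_\theta^{(j)}(Z)]\int\psi'\varphi .
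\]
Part (a), followed by $j\to\infty$, gives $\liminf\sqrt nM_n\ge\sigma\int\psi'\varphi$. As the variance of $\psi$ tends to zero, the integral tends to $1/\sqrt{2\pi}$.
\end{proof}

\subsection{Validity and optimality of the corrections}

In this subsection $\sigma=\sqrt{\alpha(1-\alpha)}$ and $\bar\Phi=1-\Phi$. We use Cram\'er's moderate deviation theorem \citep[Chapter VIII]{Petrov1975} in the following form. Uniformly for $p$ in a compact subset of $(0,1)$ and $0\le x\le2\sqrt{\log m}$,
\[
\P\bigl(\mathrm{Bin}(m,p)\ge mp+x\sqrt{mp(1-p)}\bigr)=(1+o(1))\,\bar\Phi(x).
\]

\begin{lemma}[The test rarely rejects]
\label{lem:threshold}
If $p_m\le\alpha+o(1/\sqrt{m\log m})$, then $\delta\,T_{k_m}(p_m)\le(1+o(1))\,\sigma/(e\sqrt{m\log m})$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and define $x$ by $\bar\Phi(x)=(1+\varepsilon)\sigma/(e\delta\sqrt{m\log m})$. The right side is $m^{-1/2+o(1)}$, so $x\sim\sqrt{\log m}$. Put $k=\lceil m\alpha+x\sigma\sqrt m\rceil$ and write $p=\alpha+t\sigma/\sqrt m$. For $0\le t\le x$ we have $(k-mp)/\sqrt{mp(1-p)}=x-t+O(\log m/\sqrt m)$. Hence, uniformly in this range,
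\begin{equation}
\label{eq:md}
T_k(p)=(1+o(1))\,\bar\Phi(x-t).
\end{equation}
We show that $k$ satisfies \eqref{eq:threshold} for large $m$.

\textbf{(a) $0<t\le x$.} A change of variables gives $\bar\Phi(x-t)\ge\bar\Phi(x)e^{xt-t^2/2}$. If $t\le1$, then $e^{xt-t^2/2}\ge e\,xt\,(1-1/(2x))$, because $e^y\ge ey$. If $1\le t\le x$, then $e^{xt-t^2/2}\ge e^{xt/2}\ge e\,xt$ for large $x$. So, for large $m$,
\[
T_k(p)\ge(1+\varepsilon-o(1))\frac{t\sigma}{\delta\sqrt m}\ge\frac{p-\alpha}\delta .
\]

\textbf{(b) $t>x$ and $p\le\alpha+\delta/2$.} By monotonicity and \eqref{eq:md}, $T_k(p)\ge1/2-o(1)$. The right side of \eqref{eq:threshold} is at most $1/3$.

\textbf{(c) $p>\alpha+\delta/2$.} For large $m$ we have $k/m\le\alpha+\delta/4$. Hoeffding's inequality gives
\[
1-T_k(p)\le e^{-m\delta^2/8}\le\delta\le\frac{\delta}{p-\alpha+\delta}.
\]

It follows that $k_m\ge k$. By monotonicity and \eqref{eq:md} with $t=o(1/x)$, we get $T_{k_m}(p_m)\le(1+o(1))\bar\Phi(x)$. Let $\varepsilon\to0$.
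\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:veto}]
Both corrections are nonnegative. The first interval contains the split conformal set, so it is exchangeably valid.

For \ourmethod{}, let the data be i.i.d.\ from any distribution and condition on $\Dtr$. Let $s$ be the test score, $p=\P(s>0)$, $T=T_{k_m}(p)$ and $K'=K+\I\{s>0\}$. A miss with $K<k_m$ has probability $p(1-T)$. A miss with $K\ge k_m$ implies both $K'\ge k_m+1$ and $s>\hat q(\alpha-\delta)$.

The count $K'$ is a function of the multiset of the $m+1$ scores. Given that multiset, the event $s>\hat q(\alpha-\delta)$ has probability at most $\alpha-\delta$. Also, $K'\ge k_m+1$ implies $K\ge k_m$. The total probability of a miss is therefore at most
\[
p(1-T)+(\alpha-\delta)T=p-(p-\alpha+\delta)T .
\]
If $p\le\alpha$, the left side is at most $\alpha$. If $p>\alpha$, the right side is at most $\alpha$ by \eqref{eq:threshold}. The last claim follows from Lemma~\ref{lem:threshold} with $p_m=\alpha$, since $\delta=\alpha/\log m$.
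\end{proof}

\begin{lemma}[Quantiles of perturbed noise]
\label{lem:quantile}
Let $\Delta$ be independent of $\xi\sim\mathcal N(0,1)$, with $\E\Delta^2=V$, and let $Q$ be the quantile function of $|\xi+\Delta|$. Then $\P(|\xi+\Delta|>z)\le\alpha+V$. Moreover, there is a constant $c$, depending only on $\alpha$, such that for all $u\in(0,1)$,
\[
Q(u)\le z+\frac{u-1+\alpha}{2\varphi(z)}+c\,\frac{(u-1+\alpha)^2+V}{\sqrt{1-u}} .
\]
\end{lemma}

\begin{proof}
The map $d\mapsto\P(|\xi+d|\le r)$ is even, and its second derivative is bounded by $1$ in absolute value. Hence $\P(|\xi+\Delta|\le r)\ge2\Phi(r)-1-V$, which gives the first claim.

If $|u-1+\alpha|+V\le\alpha/2$, this bound also gives $Q(u)\le\Phi^{-1}((1+u+V)/2)$, and we apply Taylor's formula at $1-\alpha/2$. Otherwise, $(u-1+\alpha)^2+V$ is at least a constant multiple of $1+V$. In that case Markov's bound $Q(u)\le\sqrt{(1+V)/(1-u)}$ suffices.
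\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
\textbf{Step 1: bounded width.}
Suppose that $M_n/\rho_n\to0$ along a subsequence. Fix $\lambda>0$, let $w=1/(\lambda+\varphi)$, and let $\zeta$ be the standardization of $w(y-f(x))$. By Lemma~\ref{lem:exist}, $\kappa_n(\zeta)\to0$.

Under i.i.d.\ validity, Lemma~\ref{lem:check}(b) gives $\E[g\zeta_f(Z)]\to0$. Under exchangeable validity, part (a) gives $\E[g\zeta_f(Z)e^{-S_n^2/(2nR^2)}]\to0$ for every $R>0$. Removing the exponential changes this expectation by at most $\|\zeta\|_\infty/(2R^2)$, so again $\E[g\zeta_f(Z)]\to0$.

As $\E g\to0$ too, we get
\[
\E|C_n|\ge\E[h\,w(\xi)]\ \longrightarrow\ (1-\alpha)\int\frac{\varphi}{\lambda+\varphi}.
\]
The limit is unbounded as $\lambda\downarrow0$. This proves (i).

\textbf{Step 2: the lower bound on width.}
Let $h^\circ=\I\{|y-f(X)|\le z\}$. The functions $h-h^\circ$ and $1-\varphi(y-f(X))/\varphi(z)$ never have opposite signs. Integrating their product gives
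\begin{equation}
\label{eq:length}
\E|C_n|-2z=\frac{\E g}{\varphi(z)}+\E\int|h-h^\circ|\,\Bigl|1-\frac{\varphi(y-f(X))}{\varphi(z)}\Bigr|\,dy .
\end{equation}
For a posterior valid predictor, $\E g=M_n\ge0$. The weight in the integral is bounded away from zero outside any neighborhood of $|y-f(X)|=z$. Hence, along any subsequence on which $\E|C_n|\to2z$, the predictors are consistent. Theorem~\ref{thm:lower} and \eqref{eq:length} then give
\[
\E|C_n|-2z\ge(\sigma-o(1))\rho_n/\varphi(z).
\]
Along subsequences on which the excess width stays away from zero, this bound is trivial.

\textbf{Step 3: each guarantee alone.}
Let $V=\|f-\tilde f\|^2$ for the estimator fitted on $\Dtr$. By Assumption~\ref{ass:reg}, $\E V^3=O(n^{-2-\eta/2})$. In particular, $\E V=o(n^{-2/3})$. Apply Lemma~\ref{lem:quantile} conditionally on $(D,X)$, with $u=1-\alpha$, and take expectations:
\begin{equation}
\label{eq:r}
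\E(r(X)-z)_+=O(\E V)=o(n^{-2/3}).
\end{equation}
So $\tilde f(x)\pm r(x)$ is a posterior valid interval with the width claimed in (ii).

Next condition on $f$ and $\Dtr$. The absolute calibration residuals are i.i.d., and their quantile function $Q$ satisfies Lemma~\ref{lem:quantile} with this $V$. Their $j$-th order statistic is $Q(U_j)$, where $U_j\sim\mathrm{Beta}(j,m+1-j)$ is independent of $V$. Whenever $j/m\to1-\alpha$,
\[
\E U_j=\frac j{m+1},\qquad\E(U_j-\E U_j)^4=O(m^{-2}),\qquad\E\frac1{1-U_j}=\frac m{m-j}=O(1).
\]
For $j=\lceil(m+1)(1-\alpha)\rceil$, the lemma and the Cauchy--Schwarz inequality give $\E Q(U_j)\le z+O(1/m+\E V)$. Thus the split conformal interval $\tilde f(x)\pm Q(U_j)$ also has the claimed width. Neither expected width is below $2z$, by \eqref{eq:length}. This proves (ii).

\textbf{Step 4: the clipped correction.}
With the same $j$, we have $\hat\tau_{\mathrm{ex}}=(Q(U_j)-z)_+$. The variables $\sqrt m(U_j-1+\alpha)$ converge in law to $\mathcal N(0,\sigma^2)$ and have bounded second moments. Since $m/n\to1$,
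\[
\E\hat\tau_{\mathrm{ex}}\le\frac{\E(U_j-1+\alpha)_+}{2\varphi(z)}+o(n^{-2/3})=\frac{(1+o(1))\,\sigma}{2\varphi(z)\sqrt{2\pi n}} .
\]

\textbf{Step 5: the \ourmethod{} correction.}
Now take $j=\lceil(m+1)(1-\alpha+\delta)\rceil$, so that $\hat\tau_{\mathrm{iid}}=\I\{K\ge k_m\}(Q(U_j)-z)_+$. Let $G$ be the event $|U_j-(1-\alpha+\delta)|\le\delta^2$. By Hoeffding's inequality, $\P(G^c)\le2e^{-m\delta^4}$ for large $m$. Since $\E Q(U_j)^2\le\E[(1+V)/(1-U_j)]=O(1)$, the event $G^c$ contributes $o(1/n)$ to $\E\hat\tau_{\mathrm{iid}}$. On $G$, Lemma~\ref{lem:quantile} gives $Q(U_j)-z\le\delta/(2\varphi(z))+O(\delta^2+V)$. Therefore
\[
\E\hat\tau_{\mathrm{iid}}\le(1+o(1))\frac{\delta\,\P(K\ge k_m)}{2\varphi(z)}+o(n^{-2/3}).
\]
Given $f$ and $\Dtr$, the count $K$ is binomial with success probability at most $\alpha+V$. By Markov's inequality, $\P(V>n^{-1/2-\eta/12})=O(n^{-1/2-\eta/4})$. On the complementary event Lemma~\ref{lem:threshold} applies. Hence
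\[
\E\hat\tau_{\mathrm{iid}}\le\frac{(1+o(1))\,\sigma}{2\varphi(z)\,e\sqrt{n\log n}} .
\]

\textbf{Step 6: conclusion.}
The interval \eqref{eq:final} is posterior valid, and it is valid by Theorem~\ref{thm:veto}. By \eqref{eq:r} and Step 4 or Step 5,
\[
\E|C_n|-2z\le2\,\E(r(X)-z)_++2\,\E\hat\tau\le(1+o(1))\,\sigma\rho_n/\varphi(z).
\]
This matches the lower bound of Step 2. By \eqref{eq:length}, the interval is consistent and has $M_n\le(\sigma+o(1))\rho_n$. Theorem~\ref{thm:lower} gives the reverse inequality. This proves (iii).
\end{proof}

\end{document}
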